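\documentclass[amsmath,amssymb,aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law for Majorization between Entropy Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probability vector that majorizes another cannot have a larger Shannon entropy. We determine how often the converse holds. Two vectors are sampled independently from the uniform measure on the $(K-1)$-dimensional simplex, conditioned to have entropies $h\le h'$, and $K\to\infty$ with both entropies bounded away from $0$ and from $\log K$. In the condensed range $h'\le\log K-1+\gamma$, we prove that the first vector majorizes the second with probability $\sqrt{(h'-h)/(h'+h)}+o(1)$. The formula extends to the fluid range when each entropy is replaced by the reciprocal of the density of components at zero. We also obtain the limiting distribution of the optimal conversion probability $\Pi$ between the two vectors. For two unconditioned uniform vectors, this gives the closed form $\PP(\Pi\ge p)\to\sqrt{(1-p)/(1+p)}$ for a law previously evaluated by simulation.
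\end{abstract}

\maketitle

\section{Introduction}

A probability vector $\bpi=(\pi_1,\dots,\pi_K)$ drawn uniformly from the simplex $\Delta_{K-1}$ has, for large $K$, an entropy $H(\bpi)=-\sum_i\pi_i\log\pi_i$ close to
\begin{equation}
H^\triangle=\log K-\kappa,\qquad \kappa=1-\gamma,
\end{equation}
where $\gamma$ is Euler's constant. Arenaza, Risau-Gusman, Samengo and Hern\'andez \cite{Arenaza} studied the other level sets of $H$. Their saddle-point analysis and simulations assign one typical ranking of components to each level set. Above a critical entropy, equal to $H^\triangle$ up to $O(1/\log K)$, all the components belong to a \emph{fluid} of scale $1/K$. Below it, one component becomes a \emph{condensate}, and the others form a rescaled copy of an unconstrained vector.

Rankings carry a natural order. Let $\pi_{(1)}\le\dots\le\pi_{(K)}$ be the sorted components, and let
\begin{equation}
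B_k(\bpi)=\pi_{(1)}+\dots+\pi_{(k)}.
\end{equation}
The vector $\bpi$ \emph{majorizes} $\bpi'$, written $\bpi\succ\bpi'$, if $B_k(\bpi)\le B_k(\bpi')$ for every $k$. This happens exactly when a doubly stochastic matrix maps $\bpi$ to $\bpi'$, and it implies $H(\bpi)\le H(\bpi')$ \cite{MOA}. We ask whether the converse is typically true: does a typical vector of one level set majorize a typical vector of a higher one?

Since each level set has a single typical ranking, one might expect the probability to tend to $0$ or to $1$. In general it does neither. For entropies $h\le h'\le H^\triangle$ bounded away from zero, we find
\begin{equation}\label{eq:headline}
\PP(\bpi\succ\bpi')=\sqrt{\frac{h'-h}{h'+h}}+o(1).
\end{equation}
On a large alphabet, a random distribution with one bit of entropy therefore majorizes a random distribution with two bits with probability close to $1/\sqrt3$. The same value is obtained for $h=\frac14\log K$ and $h'=\frac12\log K$, although the entropy gap then diverges. In these examples the two typical rankings are correctly ordered. The outcome is decided by the few smallest components, which are at most of order $K^{-2}$ and which keep fluctuating as $K$ grows.

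We treat the fluid phase as well, and we find the whole distribution of
\begin{equation}\label{eq:Pi}
\Pi=\min_{1\le k\le K}\frac{B_k(\bpi')}{B_k(\bpi)},
\end{equation}
which equals $1$ exactly when $\bpi\succ\bpi'$. Majorization is Nielsen's criterion for converting one pure entangled state into another \cite{Nielsen}, and $\Pi$ is Vidal's optimal probability of conversion \cite{Vidal}. Both play the same roles in the resource theory of coherence, where the uniform measure on the simplex describes Haar-random states \cite{CFFG}.

The closest earlier results concern unconditioned vectors. Cunden, Facchi, Florio and Gramegna \cite{CFFG} proved that two uniform vectors are comparable with vanishing probability, and Jain, Kwan and Michelen \cite{JKM} proved a polynomial bound on this probability. Other orders and larger samples are studied in Refs.~\cite{CCGO,BCGL}. Reference~\cite{CFFG} also described the limit of $\Pi$ as an infimum built from two Poisson processes, and evaluated its distribution by simulation. We compute that distribution exactly. To our knowledge, neither this closed form nor the comparison of level sets has appeared before.

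Section~\ref{sec:levels} states the general law and describes the components of a sampled vector. Section~\ref{sec:poisson} solves the Poisson problem, and Sect.~\ref{sec:law} derives the law. The estimates on a single level set are proved in the appendices.

\section{Description of the level sets}
\label{sec:levels}

Let $\vol$ be Lebesgue measure in any $K-1$ coordinates of the simplex. Sampling from the level $h\in(0,\log K)$ means sampling from the microcanonical measure of Ref.~\cite{Arenaza},
\begin{equation}
\PP_h=\frac{\nu_h}{Z(h)},\qquad \nu_h(\dd\bpi)=\delta\big(H(\bpi)-h\big)\vol(\dd\bpi),
\end{equation}
where $Z(h)$ is the total mass of $\nu_h$. The only critical point of $H$ in the open simplex is the uniform vector, so the coarea formula defines $\nu_h$ for every such $h$. Throughout the paper we fix $\eps_0>0$ and take levels in
\begin{equation}
I_K=[\eps_0,\ \log K-\eps_0].
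\end{equation}

\subsection{The single-site density and its value at zero}

For $\tau\ge0$, consider the probability density
\begin{equation}
f_\tau(x)=\frac1z\,e^{-sx-\tau x\log x},\qquad x\ge0,
\end{equation}
where $s=s(\tau)$ is chosen to make the mean equal to $1$, and $z=z(\tau)$ normalises. In particular, $f_0(x)=e^{-x}$. These are the fluid single-site densities of Ref.~\cite{Arenaza}, in units of the mean component. Let $F_\tau$ be the distribution function, and define
\begin{equation}
D(\tau)=\int_0^\infty x\log x\,f_\tau(x)\,\dd x,\qquad
L_\tau(u)=\int_0^uF_\tau^{-1}(t)\,\dd t .
\end{equation}
The function $L_\tau$ is the Lorenz curve of $f_\tau$. The following facts are proved in Appendix~\ref{app:profiles}.

\begin{lemma}\label{lem:profiles}
The functions $s,z,D$ are well defined and continuous on $[0,\infty)$, and $D$ decreases strictly from $\kappa$ to $0$. For $\tau<\tau'$ and $0<u<1$,
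\begin{equation}\label{eq:order}
f_\tau(0)>f_{\tau'}(0),\qquad L_\tau(u)<L_{\tau'}(u),\qquad
f_\tau(0)L_\tau(u)\ge f_{\tau'}(0)L_{\tau'}(u).
\end{equation}
\end{lemma}

To a level $h$ we attach a deficit $d=\log K-h$, a shape $\tau(h)$ and a fluid mass $m(h)$:
\begin{equation}
\big(\tau(h),m(h)\big)=
\begin{cases}
\big(0,\ h/H^\triangle\big), & h\le H^\triangle,\\
\big(D^{-1}(d),\ 1\big), & h>H^\triangle.
\end{cases}
\end{equation}
The \emph{contact density} of the level is
\begin{equation}\label{eq:rho}
\rho(h)=\frac{f_{\tau(h)}(0)}{m(h)}.
\end{equation}
It measures how densely the numbers $K\pi_i$ accumulate at zero. It is strictly decreasing in $h$, and equals $H^\triangle/h$ for $h\le H^\triangle$.

\subsection{The law for two levels}

Write $\Phi(r)=\sqrt{(1-r)/(1+r)}$ for $0\le r\le1$, and $\Phi(r)=0$ for $r>1$.

\begin{theorem}\label{thm:main}
Let $\bpi$ and $\bpi'$ be independent, with laws $\PP_h$ and $\PP_{h'}$. As $K\to\infty$, uniformly in $h,h'\in I_K$ and $p\in(0,1]$,
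\begin{equation}\label{eq:main}
\PP(\Pi\ge p)=\Phi\!\left(p\,\frac{\rho(h')}{\rho(h)}\right)+o(1).
\end{equation}
In particular, for $h\le h'$ in $I_K$,
\begin{equation}\label{eq:maj}
\PP(\bpi\succ\bpi')=\sqrt{\frac{\rho(h)-\rho(h')}{\rho(h)+\rho(h')}}+o(1).
\end{equation}
If, in addition, $\rho(h')/\rho(h)\le r_0$ for a constant $r_0<1$, then the largest $k$ with $B_k(\bpi)>B_k(\bpi')$ (zero if there is none) is bounded in probability, and so is $K^2\max_k[B_k(\bpi)-B_k(\bpi')]$.
\end{theorem}

Equation~\eqref{eq:headline} is the case $h'\le H^\triangle$ of Eq.~\eqref{eq:maj}.

\subsection{The ranked components in the bulk and at the two ends}

Majorization involves every $k$, so we need to control the whole ranking. Call a sequence of levels $h\in I_K$ \emph{regular} if $d$ converges in $[\eps_0,\infty]$ and $m=m(h)$ converges to some $\bar m\in[0,1]$. Here $K$ may run along a subsequence, and every sequence has a regular subsequence. Along a regular sequence, $\tau(h)$ tends to a finite limit $\tau$. If $\tau>0$, then $m=1$ for large $K$. We write
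\begin{equation}
f=f_\tau,\qquad x_i=\frac{K\pi_i}{m}.
\end{equation}
In the next three statements, $\bpi$ is sampled from a regular sequence of levels. ``With high probability'' means with probability tending to one.

\begin{proposition}[Bulk]\label{prop:bulk}
The empirical distribution of $x_1,\dots,x_K$ converges weakly to $f$, in probability. Moreover,
\begin{equation}\label{eq:lorenz}
\max_{1\le k\le K-1}\left|\frac{B_k(\bpi)}{m}-L_\tau\!\left(\frac kK\right)\right|\longrightarrow0\quad\text{in probability}.
\end{equation}
\end{proposition}

This is the picture predicted in Ref.~\cite{Arenaza}, an instance of constraint-driven condensation \cite{SEM,Chatterjee}. Because we need it rigorously on exact level sets, we give a proof in Appendix~\ref{app:bulk}. It is too coarse to compare two vectors at either end of the ranking, which is the purpose of the next two results.

\begin{proposition}[Smallest components]\label{prop:small}
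For every $\eps>0$ there is $\eta>0$ with the following property. The vector $\bpi$ can be coupled with the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process on $(0,\infty)$ so that, with high probability,
\begin{equation}
e^{-\eps}\,\Gamma_k\le K^2\rho(h)\,\pi_{(k)}\le e^{\eps}\,\Gamma_k\qquad\text{for all }k\le\eta K.
\end{equation}
\end{proposition}

\begin{proposition}[Largest components]\label{prop:large}
Let $N(y)=\#\{i:x_i\ge y\}$. Each of the following events has probability tending to one when $K\to\infty$ and then $Y\to\infty$:
\begin{enumerate}
\item[(a)] for fixed $\sigma>\tau$, the event that $N(y)\ge\lfloor Ke^{-\sigma y\log y}\rfloor$ for all integers $y\ge Y$;
\item[(b)] for fixed $0<\sigma<\tau$, the event that $N(y)\le\lfloor Ke^{-\sigma y\log y}\rfloor$ for all integers $y\ge Y$.
\end{enumerate}
\end{proposition}

Both rest on the same observation. The components with $x_i\in[1,2]$ act as a reservoir of mass and entropy for all the others, whether or not a condensate is present. Integrating them out shows that adding a component at $x$ multiplies the weight of a configuration by approximately $Kf(x)$. This estimate is proved in Appendix~\ref{app:insert}, and the two propositions are deduced in Appendix~\ref{app:ends}.

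\section{Comparing two Poisson sequences}
\label{sec:poisson}

Let $(\Gamma_k)$ and $(\Gamma'_k)$ be independent unit-rate Poisson processes, and put
\begin{equation}
A_k=\Gamma_1+\dots+\Gamma_k,\qquad A'_k=\Gamma'_1+\dots+\Gamma'_k.
\end{equation}

\begin{proposition}\label{prop:poisson}
For every $r\ge0$, $\ \PP(A'_k\ge rA_k\text{ for all }k\ge1)=\Phi(r)$.
\end{proposition}

The event says that an integrated random walk never becomes negative. We cut the walk into cycles, following Sinai \cite{Sinai}, and use the time reversal that Vysotsky applied to centred walks with exponential tails \cite{Vys10}. Our walk has a drift, and the reversal then holds up to a constant factor. A related formula of Vysotsky \cite{Vys07} compares one Poisson sequence with its mean: $\PP(\inf_k A_k/\EE A_k\ge r)=\sqrt{1-r}\,e^{-r/2}$ for $0\le r\le1$.

\begin{proof}
The case $r=0$ is trivial, and the case $r\ge1$ follows from $r<1$ by monotonicity. Let $0<r<1$. The walk $W_k=\Gamma'_k-r\Gamma_k$ has drift $1-r>0$ and step density
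\begin{equation}
g(x)=\frac1{1+r}\begin{cases}e^{-x},&x>0,\\ e^{x/r},&x<0.\end{cases}
\end{equation}
We need $W_1+\dots+W_k\ge0$ for all $k$. This requires $W_1>0$, which has probability $1/(1+r)$. Condition on this event, and divide $W_1,W_2,\dots$ into maximal runs of constant sign.

Both tails of $g$ are exponential. Hence the first value of a positive run is exponential with mean $1$, and minus the first value of a negative run is exponential with mean $r$, in each case independently of the earlier runs. The runs are therefore generated independently, until one of them is infinite.

For $a_1,\dots,a_n>0$, the density for a positive run to be exactly $(a_1,\dots,a_n)$ is
\begin{equation}
e^{-a_1}\left[\prod_{i=1}^{n-1}g(a_{i+1}-a_i)\right]\frac{r}{1+r}\,e^{-a_n/r},
\end{equation}
where the last factor is the probability that the next step changes the sign. The density for a negative run to be exactly $(-a_n,\dots,-a_1)$ is
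\begin{equation}
\frac1r\,e^{-a_n/r}\left[\prod_{i=1}^{n-1}g(a_{i+1}-a_i)\right]\frac{1}{1+r}\,e^{-a_1}.
\end{equation}
The first expression is $r^2$ times the second. Negative runs are almost surely finite, because the drift is positive. It follows that a positive run is finite with probability $r^2$. Given that it is finite, its sum has the same law as minus the sum of a negative run.

Call a finite positive run together with the next negative run a cycle. The number of cycles equals $j$ with probability $(1-r^2)r^{2j}$. Given this number, the sums over the cycles are independent, with a common symmetric continuous law. The sequence $W_1+\dots+W_k$ rises during positive runs and falls during negative ones. It is thus always nonnegative if and only if it is nonnegative at the end of every cycle.

Sparre Andersen's theorem states that the first $j$ partial sums of independent variables with a common symmetric continuous law are all positive with probability $\binom{2j}{j}4^{-j}$ \cite{Feller}. The required probability is therefore
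\begin{equation}
\frac{1-r^2}{1+r}\sum_{j\ge0}\binom{2j}{j}\left(\frac{r^2}{4}\right)^j=\frac{\sqrt{1-r^2}}{1+r}=\Phi(r).
\end{equation}
\end{proof}

\section{Deriving the square-root law}
\label{sec:law}

We now prove Theorem~\ref{thm:main}. Primes mark quantities attached to $h'$, and we abbreviate $\rho=\rho(h)$ and $\rho'=\rho(h')$. By passing to subsequences, we may assume that both sequences of levels are regular and that
\begin{equation}
q_K=p\,\rho'/\rho\longrightarrow q\in[0,\infty].
\end{equation}

\subsection{The inequalities involving the smallest components}

Fix $\eps>0$. Apply Proposition~\ref{prop:small} independently to the two vectors, and take the smaller of the two values of $\eta$. With high probability,
\begin{equation}\label{eq:sandwich}
\frac{e^{-2\eps}}{q_K}\frac{A'_k}{A_k}\le\frac{B_k(\bpi')}{p\,B_k(\bpi)}\le\frac{e^{2\eps}}{q_K}\frac{A'_k}{A_k}\qquad\text{for all }k\le\eta K.
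\end{equation}
The variable $\min_{k\le\eta K}A'_k/A_k$ converges in law to $\inf_kA'_k/A_k$. By Proposition~\ref{prop:poisson} the limit has a continuous distribution function, so the distribution functions converge uniformly. Hence
\begin{equation}\label{eq:edgeprob}
\Phi(e^{2\eps}q_K)-o(1)\le\PP\big(pB_k(\bpi)\le B_k(\bpi')\text{ for all }k\le\eta K\big)\le\Phi(e^{-2\eps}q_K)+o(1).
\end{equation}
If $q\ge1$, the upper bound proves Eq.~\eqref{eq:main} on letting $\eps\to0$.

\subsection{The remaining inequalities}

Suppose that $q<1$. The inequality for $k=K$ always holds. We claim that, for every $\eta>0$, with high probability
\begin{equation}\label{eq:rest}
pB_k(\bpi)\le B_k(\bpi')\qquad\text{for all }\eta K\le k\le K-1.
\end{equation}
Together with Eq.~\eqref{eq:edgeprob}, this proves Eq.~\eqref{eq:main}. The Lorenz curves are bounded away from zero on $[\eta,1]$. We distinguish three cases.

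\emph{Case 1: $\tau\ge\tau'$.} This includes all pairs of condensed levels. By Eqs.~\eqref{eq:rho} and \eqref{eq:lorenz}, and the last inequality in Eq.~\eqref{eq:order},
\begin{equation}
\frac{pB_k(\bpi)}{B_k(\bpi')}=q\,\frac{f_\tau(0)L_\tau(k/K)}{f_{\tau'}(0)L_{\tau'}(k/K)}+o(1)\le q+o(1),
\end{equation}
in probability and uniformly in the stated range of $k$.

\emph{Case 2: $\tau<\tau'$ and $\bar m<1$.} Now $m'=1$ for large $K$, and $L_\tau\le L_{\tau'}$. Equation~\eqref{eq:lorenz} gives $B_k(\bpi)/B_k(\bpi')\le\bar m+o(1)$ in the same sense.

\emph{Case 3: $\tau<\tau'$ and $\bar m=1$.} Again $m'=1$. The two limiting curves now meet at $u=1$, so the largest components must be compared directly. Choose $\tau<\sigma<\sigma'<\tau'$ and a large integer $Y$. For real $v\ge Y$, put $y=\lceil v/m\rceil$ and $y'=\lfloor v\rfloor$. Since $m\to1$, we have $\sigma y\log y\le\sigma'y'\log y'$ for all such $v$, once $Y$ and $K$ are large. On the events of Proposition~\ref{prop:large},
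\begin{equation}
\#\{i:K\pi_i\ge v\}\ge\lfloor Ke^{-\sigma y\log y}\rfloor\ge\lfloor Ke^{-\sigma'y'\log y'}\rfloor\ge\#\{i:K\pi'_i\ge v\}.
\end{equation}
Thus the $j$th largest component of $\bpi$ is at least that of $\bpi'$ for every $j\le N'(Y)$. Both vectors have total mass one, so $B_k(\bpi)\le B_k(\bpi')$ for $k\ge K-N'(Y)$.

By Proposition~\ref{prop:bulk}, $N'(Y)/K$ has a positive limit. The other values of $k/K$ therefore lie in a compact subset of $(0,1)$, where Eq.~\eqref{eq:lorenz} and the strict inequality $L_\tau<L_{\tau'}$ apply. Letting $K\to\infty$ and then $Y\to\infty$ proves Eq.~\eqref{eq:rest}.

For the last assertion of the theorem, take $p=1$ and $\eps$ with $e^{2\eps}r_0<1$. By Eqs.~\eqref{eq:sandwich} and \eqref{eq:rest}, with high probability every violated inequality has $k\le\eta K$ and $A'_k/A_k<e^{2\eps}r_0$. Almost surely the latter holds for only finitely many $k$, since $A'_k/A_k\to1$. The size of a violation is at most $B_k(\bpi)\le e^\eps A_k/(K^2\rho)$, and $\rho$ is bounded below on $I_K$ by a positive constant. This completes the proof. \qed

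\subsection{Equal entropies and the unconstrained simplex}

For $h=h'$, the right-hand side of Eq.~\eqref{eq:main} does not depend on the level.

\begin{corollary}
Let $\bpi,\bpi'$ be independent. Suppose that they are both sampled from the same level $h\in I_K$, or both sampled uniformly from the whole simplex. Then, for $0\le p\le1$,
\begin{equation}
\PP(\Pi\ge p)\to\sqrt{\frac{1-p}{1+p}},\qquad \EE\,\Pi\to\frac\pi2-1=0.5707\ldots
\end{equation}
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:main}. In the second, condition on the two entropies. Each is $H^\triangle+o(1)$ in probability, so both contact densities tend to $1$, and the uniformity in Theorem~\ref{thm:main} applies. The limiting mean is $\int_0^1\Phi(p)\,\dd p$.
\end{proof}

\subsection{Behaviour on the two sides of the condensation threshold}

Under $f_0$, the covariance of $x$ and $x\log x$ is $1+\kappa$, and the variance of $x\log x$ is $(1+\kappa)^2+(\pi^2-9)/3$. Differentiating the defining equations at $\tau=0^+$ gives
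\begin{equation}
\frac{\dd s}{\dd\tau}=-(1+\kappa),\qquad \frac{\dd\log z}{\dd\tau}=1,\qquad \frac{\dd D}{\dd\tau}=-\frac{\pi^2-9}{3}.
\end{equation}
Hence $\rho(H^\triangle+\delta)=1-3\delta/(\pi^2-9)+o(\delta)$ as $\delta\downarrow0$. For $h=H^\triangle$ and $h'=H^\triangle+\delta$, Eq.~\eqref{eq:maj} yields
\begin{equation}
\lim_{K\to\infty}\PP(\bpi\succ\bpi')\sim\sqrt{\frac{3\delta}{2(\pi^2-9)}}\qquad(\delta\downarrow0).
\end{equation}
On the other side, for $h=H^\triangle-\delta$ and $h'=H^\triangle$, the limit is zero for every fixed $\delta$, and even for $\delta=o(\log K)$.

\section{Conclusions}

For entropies bounded away from $0$ and $\log K$, the limiting probability of majorization between two level sets depends on one number, the ratio of their contact densities. This ratio is within constant factors of $h/h'$. Lower entropy therefore guarantees majorization with high probability if and only if $h/h'\to0$.

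The order also distinguishes the two phases found in Ref.~\cite{Arenaza}. Two fluid levels with fixed, distinct, positive deficits are comparable with a limiting probability strictly between $0$ and $1$. Two condensed levels are incomparable with high probability whenever the ratio of their entropies tends to one, even if the difference diverges.

We have not obtained a rate of convergence, and the argument does not cover $h\to0$ or $\log K-h\to0$. The closed form relies on the exponential spacings of the smallest components, so we make no claim for other measures on the simplex.

\appendix

\section{Ordering of the single-site densities}
\label{app:profiles}

We prove Lemma~\ref{lem:profiles}. The mean of the density proportional to $e^{-sx-\tau x\log x}$ decreases strictly from $\infty$ to $0$ as $s$ runs over $\mathbb R$ (if $\tau>0$) or over $(0,\infty)$ (if $\tau=0$). The relevant integrals are jointly continuous on this parameter set, by dominated convergence. So $s(\tau)$ exists and is unique, and $s,z,D$ are continuous. Also $D(0)=\int_0^\infty xe^{-x}\log x\,\dd x=\kappa$.

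The inequalities follow by counting sign changes, as in Ref.~\cite{KN}. Let $\tau<\tau'$. The difference $f_\tau-f_{\tau'}$ is orthogonal to $1$ and to $x$, so it changes sign at least twice. Since $\log(f_\tau/f_{\tau'})$ is strictly convex on $[0,\infty)$, the signs are exactly $+,-,+$, and $f_\tau(0)>f_{\tau'}(0)$. It follows that $F_\tau-F_{\tau'}$ has signs $+,-$, and that $F_\tau^{-1}-F_{\tau'}^{-1}$ has signs $-,+$. The latter function has integral zero, so $L_\tau<L_{\tau'}$ on $(0,1)$. Subtracting from $x\log x$ its chord through the two crossing points of the densities gives a function with signs $+,-,+$. Integrating it against $f_\tau-f_{\tau'}$ gives $D(\tau)>D(\tau')$.

Next let $g_\tau$ be the density of $f_\tau(0)X$, where $X$ has density $f_\tau$. Then $\log g_\tau(y)$ is a multiple of $y$ minus $[\tau/f_\tau(0)]\,y\log y$. Since $\tau/f_\tau(0)<\tau'/f_{\tau'}(0)$, the function $\log(g_\tau/g_{\tau'})$ is strictly convex. It vanishes at $0$ and must change sign, so its signs are $-,+$. Thus every quantile of $g_\tau$ is at least the corresponding quantile of $g_{\tau'}$. Integration gives the last inequality in Eq.~\eqref{eq:order}.

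Finally, write $\mathcal S(g)=-\int g\log g$. We have
\begin{equation}\label{eq:S}
\mathcal S(f_\tau)=\log z+s+\tau D(\tau)\le\mathcal S(f_0)=1,
\end{equation}
because the exponential maximises $\mathcal S$ at fixed mean. For any density $g$ of mean one, the inequality $\mathcal S(g)\le-\int g\log f_\tau$ then gives $D(\tau)\le\int x\log x\,g\,\dd x+[1-\mathcal S(g)]/\tau$. Taking $g$ uniform on a short interval centred at $1$ shows that $D(\tau)\to0$ as $\tau\to\infty$. \qed

\section{The bulk of the ranking}
\label{app:bulk}

We prove Proposition~\ref{prop:bulk}. Note that $m\ge\eps_0/\log K$.

\subsection{From the level measure to volumes}

We first thicken the level set, a device also used in Ref.~\cite{Chatterjee}. Let $\mathbf u$ be the uniform vector. For a Borel subset $\mathcal A$ of the level set, put
\begin{equation}
\mathcal A^+=\{(1-t)\bpi+t\mathbf u:\ \bpi\in\mathcal A,\ 0\le t\le K^{-3}\}.
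\end{equation}
In polar coordinates centred at $\mathbf u$, we have $\vol=R^{K-2}\dd R\,\dd\omega$ and $\nu_h=R^{K-2}\dd\omega/|\partial_RH|$. On the level set, Jensen's inequality gives
\begin{equation}
-R\,\partial_RH=\sum_i\Big(\pi_i-\frac1K\Big)\log(K\pi_i)\ge d\ge\eps_0 .
\end{equation}
Thus $\nu_h(\mathcal A)\le\eps_0^{-1}\int_{\mathcal A}R^{K-1}\dd\omega$, whereas $\vol(\mathcal A^+)\ge\frac12K^{-3}\int_{\mathcal A}R^{K-1}\dd\omega$. Therefore
\begin{equation}\label{eq:thick}
\nu_h(\mathcal A)\le2\eps_0^{-1}K^3\vol(\mathcal A^+).
\end{equation}
The thickening moves each $\pi_i$ by at most $K^{-3}$ and does not increase the largest one. In particular, $h\le H\le h+1/K$ on $\mathcal A^+$ for large $K$.

\subsection{Lower bounds on the partition function}

As in Ref.~\cite{Arenaza}, we separate one component by writing $\bpi=(b\tilde\bpi,1-b)$ with $\tilde\bpi\in\Delta_{K-2}$. The volume element is $b^{K-2}\dd b\,\vol(\dd\tilde\bpi)$, and
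\begin{equation}
H(\bpi)=H_2(b)+bH(\tilde\bpi),\qquad H_2(b)=-b\log b-(1-b)\log(1-b).
\end{equation}
This is concave in $b$ and vanishes at $b=0$. If $H(\tilde\bpi)>h$, it equals $h$ at a unique $b=b(\tilde\bpi)$, where its derivative lies in $(0,h/b]$. Hence
\begin{equation}\label{eq:Zint}
Z(h)\ge\frac1h\int_{H(\tilde\bpi)>h}b(\tilde\bpi)^{K-1}\vol(\dd\tilde\bpi).
\end{equation}
The root satisfies
\begin{equation}\label{eq:root}
(1-b)H(\tilde\bpi)=H(\tilde\bpi)-h+H_2(b).
\end{equation}
We show that, along every regular sequence,
\begin{equation}\label{eq:Zcoarse}
Z(h)\ge(m/K)^Ke^{K\mathcal S(f)-o(K)}.
\end{equation}

Suppose first that $d$ is bounded. Then $m\to1$, and Eq.~\eqref{eq:root} gives $b=1-O(1/\log K)$ uniformly. Fix $\sigma>\tau$, so that $D(\sigma)<\lim d$, and let $n=K-1$. Let $Q$ be the set of $\mathbf y\in(0,\infty)^n$ for which the averages of $y_i$ and $y_i\log y_i$ are within $n^{-1/4}$ of $1$ and $D(\sigma)$. Under $f_\sigma^{\otimes n}$ this set has probability tending to one, and the density on it is $e^{-n\mathcal S(f_\sigma)+o(n)}$. Its Lebesgue measure is thus $e^{n\mathcal S(f_\sigma)+o(n)}$.

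Every $\mathbf y\in Q$ has sum $n+o(n)$, and its normalisation has entropy $\log n-D(\sigma)+o(1)>h$. Integrating over the sum, we obtain $\vol\{H(\tilde\bpi)>h\}\ge K^{-K}e^{K\mathcal S(f_\sigma)-o(K)}$. Equation~\eqref{eq:Zcoarse} follows on letting $\sigma\downarrow\tau$.

Suppose now that $d\to\infty$, so that $f=f_0$. Let $b_*$ solve
\begin{equation}\label{eq:bstar}
H_2(b_*)+b_*H^\triangle=h.
\end{equation}
Since $H_2(b)\le b\log(e/b)$, we have $b_*\ge\eps_0/(2\log K)$ for large $K$. Then $H_2(b_*)/b_*=O(\log\log K)$, and hence $b_*/m\to1$.

A uniform $\tilde\bpi$ is a normalised vector of independent exponential variables. By Chebyshev's inequality, the set where $|H(\tilde\bpi)-H^\triangle|\le K^{-1/4}$ has at least half of the total volume $1/(K-2)!$. On this set, Eq.~\eqref{eq:root} gives $b(\tilde\bpi)\le1-1/\log K$, and the same bound holds for $b_*$. Below that value, $H_2(b)+bH^\triangle$ has derivative at least $1$. So $|b(\tilde\bpi)-b_*|\le b(\tilde\bpi)K^{-1/4}$, and Eq.~\eqref{eq:Zint} gives
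\begin{equation}\label{eq:Zfine}
Z(h)\ge(b_*/K)^Ke^{K-O(K^{3/4})}.
\end{equation}
This implies Eq.~\eqref{eq:Zcoarse}.

\subsection{The empirical distribution}

Let $\mathcal A$ be the part of the level set on which the empirical distribution function of the $x_i$ differs somewhere from $F_\tau$ by more than $\delta>0$. Split $\mathcal A^+$ into $K$ pieces according to the position of a largest component, and use the other $K-1$ values $x_i$ as coordinates. We find probability densities $g_K\to f$ in $L^1$ such that these coordinates satisfy
\begin{equation}\label{eq:prodlower}
\prod_i g_K(x_i)\ge e^{-K\mathcal S(f)-o(K)}\qquad\text{on }\mathcal A^+.
\end{equation}

If $\tau>0$, take $g_K=f$. The sum of $sx_i+\tau x_i\log x_i$ over all $K$ components is at most $K(s+\tau d)$. The omitted term is bounded below, and $d\to D(\tau)$. So Eq.~\eqref{eq:prodlower} follows from Eq.~\eqref{eq:S}.

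If $\tau=0$, then $m\sim h/\log K$, and the retained coordinates lie in $[0,K/(2m)]$. On this interval take $g_K\propto e^{-\psi}$, where
\begin{equation}
\psi(x)=\frac{x\log[K/(mx)]}{\log K}.
\end{equation}
We have $\psi(x)\to x$ pointwise, $\psi(x)\ge x/2$ for $x\le\sqrt K$, and $\psi(x)\ge\sqrt K\log2/\log K$ on the rest of the interval. Hence $\int e^{-\psi}\to1$ and $g_K\to f_0$ in $L^1$. Moreover, $\sum_i\psi(x_i)\le K(h+1/K)/(m\log K)=K+o(K)$, which gives Eq.~\eqref{eq:prodlower}.

The thickening moves each $x_i$ by $o(1)$, and $f$ is bounded. On $\mathcal A^+$, the empirical distribution function of the retained coordinates is therefore at distance at least $\delta/2$ from the distribution function of $g_K$. For independent samples from $g_K$, this has probability at most $2e^{-(K-1)\delta^2/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}. Thus
\begin{equation}
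\vol(\mathcal A^+)\le(m/K)^Ke^{K\mathcal S(f)-K\delta^2/2+o(K)}.
\end{equation}
Equations~\eqref{eq:thick} and \eqref{eq:Zcoarse} give $\PP_h(\mathcal A)\to0$.

\subsection{The mass outside the largest component}

Convergence of the empirical quantiles proves Eq.~\eqref{eq:lorenz} on $k\le uK$, for each $u<1$. Since $B_k$ increases with $k$ and $L_\tau(1)=1$, it remains to show that
\begin{equation}
B_{K-1}(\bpi)=1-\pi_{(K)}\le m\,(1+o(1))\quad\text{in probability}.
\end{equation}
This is trivial if $\bar m=1$. Suppose that $\bar m<1$, so that $d\to\infty$, and fix $\delta>0$ with $\bar m(1+2\delta)<1$. Put
\begin{equation}
a=1-(1+2\delta)b_*,\qquad c=1-(1+\delta)b_*,\qquad \ell=\log(cK/b_*)\sim\log K.
\end{equation}
Let $\mathcal A$ now be the part of the level set where $\pi_{(K)}\le a$. On $\mathcal A^+$, the variables $y_i=K\pi_i/b_*$ lie in $[0,aK/b_*]$. On this interval the function
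\begin{equation}
\chi(y)=\frac{y(\ell-\log y)}{\ell-\kappa}=y-\frac{y(\log y-\kappa)}{\ell-\kappa}
\end{equation}
is nonnegative. Equation~\eqref{eq:bstar} gives
\begin{equation}
h+\log c-b_*(\ell-\kappa)=(1-b_*)\log\frac{c}{1-b_*}\le-\delta b_*.
\end{equation}
Consequently, on $\mathcal A^+$,
\begin{equation}\label{eq:chisum}
\sum_{i=1}^{K-1}\chi(y_i)\le\frac{K\,[H(\bpi)+\log c]}{b_*(\ell-\kappa)}\le K-\frac{\delta K}{\ell-\kappa}+O(1).
\end{equation}

We claim that the integral of $e^{-\chi}$ over the interval is $1+O(\ell^{-2})$. For $y\le K^{1/3}$, the quantity $t=y-\chi(y)$ is at most $y/2$, so $|e^t-1-t|\le t^2e^{y/2}$. The linear term contributes a negligible amount, because $\int_0^\infty e^{-y}y(\log y-\kappa)\,\dd y=0$. The remainder contributes $O(\ell^{-2})$. For $y>K^{1/3}$, we have $\ell-\log y\ge\log(c/a)\ge\delta b_*$. There $\chi$ is at least a constant times $K^{1/3}/\log^2K$, so this range is negligible as well.

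By this claim and Eq.~\eqref{eq:chisum},
\begin{equation}
\vol(\mathcal A^+)\le(b_*/K)^{K-1}\exp\left[K-(\delta+o(1))\frac K{\log K}\right].
\end{equation}
Equations~\eqref{eq:thick} and \eqref{eq:Zfine} give $\PP_h(\mathcal A)\to0$. Since $b_*/m\to1$ and $\delta$ is arbitrarily small, the proof is complete. \qed

\section{Inserting one component}
\label{app:insert}

The estimate of this appendix is a version of Widom's insertion argument \cite{Widom} with two conserved sums. Put $\bv(x)=(1,x,x\log x)$. On the level set, $\sum_i\bv(x_i)$ equals a deterministic vector $\mathbf V$. Let $\xi$ be the unordered collection of the $x_i$ that lie outside $[1,2]$. Then
\begin{equation}
\mathbf R(\xi)=\mathbf V-\sum_{x\in\xi}\bv(x)=:(n,M,T)
\end{equation}
is the sum of $\bv$ over the components in $[1,2]$. Define
\begin{equation}
\mathbf R_*=\int_1^2\bv(x)f(x)\,\dd x,\qquad G_\delta=\{\xi:|\mathbf R(\xi)/K-\mathbf R_*|\le\delta\}.
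\end{equation}
By Proposition~\ref{prop:bulk}, $\PP_h(G_\delta)\to1$ for every $\delta>0$. For small $\delta$, both $n$ and $K-n$ are of order $K$ on $G_\delta$.

Let $\Omega_n(M,T)$ be the density of the image of Lebesgue measure on $[1,2]^n$ under $(\sum x_i,\sum x_i\log x_i)$. We use its continuous version, which exists for $n\ge5$ by the Fourier bound below. Integrate out the components in $[1,2]$ and count the choices of their labels. For $5\le n\le K-2$, the law of $\xi$ then has density
\begin{equation}
w(\xi)=C_{K,h}\,\frac{\Omega_n(M,T)}{n!}
\end{equation}
with respect to the measure $\dd x_1\cdots\dd x_j/j!$ on collections of $j=K-n$ points. The choice of version of $\Omega_n$ is immaterial, since $(M,T)$ is absolutely continuous under this measure when $j\ge2$.

\begin{lemma}\label{lem:insert}
For every $\eps>0$ there is $\delta>0$ such that the following holds for large $K$. The density $w$ is positive on $G_\delta$. If $x\notin[1,2]$, and both $\xi$ and $\xi\cup\{x\}$ belong to $G_\delta$, then
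\begin{equation}
Kf(x)\,e^{-\eps|\bv(x)|}\le\frac{w(\xi\cup\{x\})}{w(\xi)}\le Kf(x)\,e^{\eps|\bv(x)|}.
\end{equation}
\end{lemma}

\begin{proof}
For $\theta\in\mathbb R^2$, let $\Lambda(\theta)=\log\int_1^2e^{-\theta_1x-\theta_2x\log x}\dd x$. Its Hessian is positive definite, so $-\nabla\Lambda$ is a diffeomorphism near $\theta_*=(s,\tau)$. When $(n,M,T)/K$ is near $\mathbf R_*$, there is thus a unique $\theta$ near $\theta_*$ with $-\nabla\Lambda(\theta)=(M,T)/n$. Exponential tilting gives
\begin{equation}
\Omega_n(M,T)=e^{\Psi(n,M,T)}P_{n,\theta},\qquad \Psi=n\Lambda(\theta)+\theta_1M+\theta_2T.
\end{equation}
Here $P_{n,\theta}$ is the density, at its mean, of a sum of $n$ independent copies of $(x,x\log x)$ under the tilted law on $[1,2]$.

The local central limit theorem holds uniformly for $\theta$ in a compact set. Indeed, the summands are bounded and their covariances are uniformly nondegenerate. The curve $(x,x\log x)$ has nonzero curvature, so van der Corput's lemma \cite{Stein} bounds the characteristic function at frequency $\zeta$ by $C|\zeta|^{-1/2}$, uniformly in $\theta$. Its modulus is below $1$ for $\zeta\neq0$, and hence uniformly below $1$ outside any neighbourhood of the origin. Fourier inversion therefore gives $nP_{n,\theta}\to c(\theta)$ uniformly, where $c$ is continuous and positive.

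Regard $n$ as a real variable in $\Psi$. Since $\theta$ is a stationary point, $\nabla\Psi=(\Lambda(\theta),\theta_1,\theta_2)$. For small $\delta$, this is within $\eps/2$ of $(\Lambda(\theta_*),s,\tau)$ throughout the ball defining $G_\delta$. Adding $x$ to $\xi$ subtracts $\bv(x)$ from $\mathbf R$. By the mean value theorem, it changes $\Psi$ by
\begin{equation}
-\Lambda(\theta_*)-sx-\tau x\log x,
\end{equation}
up to an error $\eps|\bv(x)|/2$. The factorials contribute a factor $n$, and $n/K$ is within $\delta$ of $e^{\Lambda(\theta_*)}/z$. The ratio of the two factors $P$ is arbitrarily close to $1$ for small $\delta$ and large $K$. Since $|\bv(x)|\ge1$, the lemma follows.
\end{proof}

Singling out one of the points of $\xi$ gives the identity
\begin{equation}\label{eq:mecke}
\EE\sum_{x\in\xi}\phi(x,\xi\setminus\{x\})=\EE\int_{(0,\infty)\setminus[1,2]}\phi(x,\xi)\,\frac{w(\xi\cup\{x\})}{w(\xi)}\,\dd x,
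\end{equation}
valid for every $\phi\ge0$ that vanishes unless its second argument is in $G_\delta$.

\section{The two ends of the ranking}
\label{app:ends}

\subsection{The smallest components}

We prove Proposition~\ref{prop:small}. Take $\delta$ from Lemma~\ref{lem:insert} with $\eps/20$ in place of $\eps$. Choose $t\in(0,1)$ such that, on $[0,t]$,
\begin{equation}
|\bv(x)-\bv(0)|\le\min(1,\delta/4),\qquad |\log f(x)-\log f(0)|\le\eps/20.
\end{equation}
Let $j$ be the number of $x_i$ in $[0,t]$. Let $\mathcal F$ be generated by $j$ and by the points of $\xi$ above $t$. Let $E\in\mathcal F$ be the event that moving all $j$ points to zero produces a configuration in $G_{\delta/2}$. It contains $G_{\delta/4}$, so it has high probability.

On $E$, every placement of the $j$ points in $[0,t]$ gives a configuration in $G_\delta$, even after one point is deleted. Moving a point amounts to deleting and reinserting it. By Lemma~\ref{lem:insert}, this changes $\log w$ by at most $6\eps/20<\eps/2$.

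List the $j$ points in random order as $y_1,\dots,y_j$. Given $\mathcal F$, their joint density is proportional to $w$. The bound on moving $y_i$ survives integration over $y_{i+1},\dots,y_j$. So the conditional density of $y_i$, given $\mathcal F$ and $y_1,\dots,y_{i-1}$, lies between $e^{-\eps/2}/t$ and $e^{\eps/2}/t$. Let $U_i$ be the corresponding conditional distribution function evaluated at $y_i$. Given $\mathcal F$, the $U_i$ are independent and uniform on $[0,1]$, and
\begin{equation}
e^{-\eps/2}\,tU_i\le y_i\le e^{\eps/2}\,tU_i .
\end{equation}
The same inequalities hold between the order statistics.

The uniform order statistics can be realised as $U_{(k)}=\Gamma_k/\Gamma_{j+1}$, with a Poisson process independent of $\mathcal F$. By Proposition~\ref{prop:bulk} and the law of large numbers, both $j/K$ and $\Gamma_{j+1}/K$ tend in probability to $F_\tau(t)$. This number is within a factor $e^{\eps/20}$ of $tf(0)$. Finally,
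\begin{equation}
K^2\rho(h)\,\pi_{(k)}=Kf_{\tau(h)}(0)\,x_{(k)},\qquad f_{\tau(h)}(0)\to f(0).
\end{equation}
The proposition follows with $\eta=F_\tau(t)/2$. \qed

\subsection{The largest components}

We prove Proposition~\ref{prop:large}. In each part, fix $\sigma_1$ strictly between $\tau$ and $\sigma$, and take $\delta$ from Lemma~\ref{lem:insert} with $\eps<|\sigma_1-\tau|$. Note that $|\bv(x)|\sim x\log x$ as $x\to\infty$.

(a) Let $y\ge Y$ and $j=\lfloor Ke^{-\sigma y\log y}\rfloor$. There is nothing to prove unless $j\ge1$, in which case $y=O(\log K)$. For large $K$, adding a point of $[y,y+1]$ to a configuration in $G_{\delta/2}$ then leaves it in $G_\delta$.

In Eq.~\eqref{eq:mecke}, let $\phi(x,\xi)$ be the indicator that $x\in[y,y+1]$, that $\xi\in G_{\delta/2}$, and that $\xi$ has fewer than $j$ points in $[y,\infty)$. The sum on the left has at most $j$ nonzero terms. For large $Y$, Lemma~\ref{lem:insert} therefore gives
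\begin{equation}
j\ge Ke^{-\sigma_1y\log y}\ \PP_h\big(G_{\delta/2},\ N(y)<j\big).
\end{equation}
The last probability is thus at most $e^{-(\sigma-\sigma_1)y\log y}$. The sum of these bounds over $y\ge Y$ vanishes as $Y\to\infty$.

(b) Here $\tau>0$, so $m=1$ and $K^{-1}\sum_ix_i\log x_i=d\to D(\tau)$. After the largest component is removed, the empirical distribution still converges to $f$. Since $x\log x$ is continuous and bounded below, the remaining components contribute at least $D(\tau)-o(1)$ to this average, in probability. Hence $\max_i|\bv(x_i)|/K\to0$ in probability.

The event $E$ that $\xi\in G_{\delta/2}$ and $\max_i|\bv(x_i)|\le\delta K/2$ therefore has high probability. On $E$, deleting any one point leaves $\xi$ in $G_\delta$. In Eq.~\eqref{eq:mecke}, let $\phi(x,\xi)$ be the indicator that $x\ge y$ and that both $\xi$ and $\xi\cup\{x\}$ are in $G_\delta$. For $y\ge Y$ and $Y$ large,
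\begin{equation}
\EE\big[N(y)\mathbf 1_E\big]\le K\int_y^\infty f(x)\,e^{\eps|\bv(x)|}\,\dd x\le Ke^{-\sigma_1y\log y}.
\end{equation}
Markov's inequality gives $\PP_h\big(E,\ N(y)>Ke^{-\sigma y\log y}\big)\le e^{-(\sigma_1-\sigma)y\log y}$. Summing over $y\ge Y$ completes the proof, because $N(y)$ is an integer. \qed

\end{document}
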